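# Learning an Empirical Alternative Hypothesis Under Unknown Gaussian Correlation: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

An empirical alternative hypothesis raises the power of $m$ parallel tests by learning how false nulls tend to depart from the null. We determine, up to constants, how well this can be done when the noise is Gaussian with an unknown covariance across tests. The design is fixed and leaves at least one residual degree of freedom. The effects are i.i.d. and independent of the noise. The covariance is restricted only by a positive lower bound on its eigenvalues and an upper bound on its variances. Suppose that the fraction $p_1$ of false nulls is at most a constant smaller than $1/2$, and that $mp_1\to\infty$. Measured by realized sensitivity and false positive rate, the minimax loss relative to the optimal test is then of order

$$\min\left\{1,\ \frac{\log\log m+\log(1/p_1)}{\sqrt{\log m}}\right\}.$$

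In this model the alternative can therefore be learned uniformly if and only if $p_1=\exp\{-o(\sqrt{\log m})\}$. The lower bound is obtained from many weak factors that together conceal the sign of the effects.

**Keywords:** Empirical Bayes; Dependence; Deconvolution; Minimax lower bound.

## 1. INTRODUCTION

An experiment on thousands of genes can use all of them to decide what kind of effect to look for in each one. If most responding genes are up-regulated, for example, a test that favors up-regulation will find more of them. Genes measured on the same array also share noise, however, and shared noise makes many genes move together. A procedure that learns from patterns across genes must tell these two sources apart.

Building on Efron *et al.* (2001), Signorovitch (2006) identified the invariant test $T^*$ with maximal average power under the general linear model. It is the likelihood ratio test based on the $F$-statistic and the direction of the estimated effect. He estimated it consistently by an *empirical alternative hypothesis* (EAH), and noted that consistency survives dependence within finite blocks. This paper asks how far the method can be extended when the dependence is unknown.

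Correlation distorts the histogram of null statistics (Efron 2007), and knowledge of that histogram suffices to control the false discovery proportion (Zheng *et al.* 2026). Corrections are available for a known covariance (Fan *et al.* 2012) and for factor models with many arrays (Wang *et al.* 2017). Empirical Bayes estimation with correlated noise is studied by Sun and Stephens (2018) and Han and Zhang (2026). The closest sharp results concern a Gaussian null with unknown location and scale, as arises under equicorrelation (Cai and Jin 2010; Carpentier *et al.* 2021; Kotekal and Gao 2024). With a fixed minority of arbitrary effects, Kotekal and Gao find that this null is estimable at rate $(\log m)^{-1/2}$. Under a general covariance its whole shape is unknown.

We observe

$$\mathbf y_i=\mathbf X\boldsymbol\beta_i+\mathbf e_i\in\mathbb R^n,\qquad i=1,\dots,m,$$

and test $H_i:\boldsymbol\beta_i=0$. Other linear hypotheses take this form after the null mean space is projected out. The dimensions $n>d\ge1$ are fixed, and coordinates are chosen so that $\mathbf X\boldsymbol\beta=(\boldsymbol\beta,0)$. The $\boldsymbol\beta_i$ are independent draws from a distribution $G=p_0\delta_0+p_1G_1$ on $\mathbb R^d$, with $G_1\{0\}=0$, and are independent of the noise. The $n$ vectors $(e_{1j},\dots,e_{mj})$ are independent $\mathcal N(0,\Sigma)$, where, for fixed $0<a<b$,

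$$\Sigma\succeq a^2\mathbf I_m,\qquad \max_i\Sigma_{ii}\le b^2. \tag{1}$$

Let $\Theta_m(p_1)$ be the set of all such pairs $(G,\Sigma)$. No restriction is placed on $G_1$ or on the number of latent factors.

For a set $\mathcal R$ of rejected hypotheses, let $FP(\mathcal R)$ and $TP(\mathcal R)$ be the fractions of true and false nulls that it contains, with $0/0=0$. We use realized fractions because they determine the false discovery proportion. Fix $0<\alpha<1$. For a statistic $T:\mathbb R^n\to\mathbb R$, let $\pi_m(T;\alpha)$ be the largest $TP$ among the sets $\{i:T(\mathbf y_i)\le t\}$ having $FP\le\alpha$. The loss of $\mathcal R$ relative to $T$ is

$$L(\mathcal R;T)=\max\{0,\ FP(\mathcal R)-\alpha,\ \pi_m(T;\alpha)-TP(\mathcal R)\}.$$

Put

$$\varepsilon_m=\min\left\{1,\ \frac{\log\log m+\log(1/p_1)}{\sqrt{\log m}}\right\}.$$

Suppose that $p_1\le\bar p<1/2$ and $mp_1\to\infty$. Section 3 shows that every procedure loses order $\varepsilon_m$ relative to $T^*$ somewhere in $\Theta_m(p_1)$. Sections 4 and 5 construct an EAH procedure that loses no more than this order relative to any statistic, invariant or not. Section 6 discusses the assumptions, and the longer proofs are in an Appendix.

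Constants $c,C>0$ may change from line to line. They depend only on $n,d,a,b,\alpha,\bar p$ and, in the upper bound, on an error probability $\eta$. We write $\widetilde\mu(t)=\int e^{it'x}d\mu(x)$, and $\|P-P'\|_1$ for the $L^1$ distance between densities.

## 2. EXAMPLES

Two informal examples indicate where the rate comes from.

### 2.1 Two-sample problem

When two tissues are compared, $d=1$. An excess of positive $t$-statistics leads the EAH to favor a one-sided test. Such an excess also occurs if a tenth of the genes are null but share a noise vector $\Gamma\in\mathbb R^n$ whose first coordinate happens to be positive.

The residuals distinguish the two explanations. A true effect moves only the first coordinate. The direction of $\Gamma$ is uniformly distributed, so it moves the residual coordinates as well.

### 2.2 Many weak factors

With many factors this distinction weakens. Gaussian noise erases frequencies beyond order $R=\sqrt{\log m}$. At lower frequencies, a displacement along the first axis can be imitated by a weighted combination of displacements in other directions.

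The construction below imitates a shift of size $\varepsilon$ in a fraction $p_1$ of the genes at a cost of about $p_1e^{CR\varepsilon}$. Spreading this cost over many layers of factors makes a cost as large as $R^{1/4}$ undetectable. Effects of size $c\log(R/p_1)/R$ can then be hidden.

## 3. A LOWER BOUND FOR ALL PROCEDURES

We construct two models whose effects have opposite signs and whose data are nearly identical. Let $\boldsymbol\theta$ be the first coordinate vector, let $\lambda=-\log(1-p_1)$, and let $N$ be Poisson with mean $\lambda$. For $0<\varepsilon\le1$, define $G^\pm$ as the distribution of $\pm\varepsilon N\boldsymbol\theta$. Both have a fraction $p_1$ of false nulls.

If $\mathbf y\sim\mathcal N(\tau\boldsymbol\theta,\mathbf I_n)$, the density of $\mathbf y/\|\mathbf y\|$ is proportional to $E\exp(\tau\chi_n\boldsymbol\theta'\mathbf y/\|\mathbf y\|)$, with the expectation taken over a chi variable $\chi_n$. Under $G^\pm$ the test $T^*$ therefore rejects for large values of $\pm\boldsymbol\theta'\mathbf y/\|\mathbf y\|$, whatever the variances. Here, as in Signorovitch's two-sample example, invariance refers to positive rescalings.

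Both models draw $\Sigma$ from the same prior. Let $R=A\sqrt{\log m}$ for a large constant $A\ge1$. Tile $\mathbb R^n$ by cubes of side $\kappa=(\log R)^{-2n-1}$, and let $\mathcal I$ consist of the cubes meeting $\{|x|_1\le R^2\}$. For a cube $I$, let $r_I$ be one plus the $\ell^1$ norm of its center. For large $R$ we have $|x|_1\le r_I\le|x|_1+2$ on $I$.

For each *layer* $j=0,\dots,J=\lceil R^3\rceil$ and each $I\in\mathcal I$, create $\lceil\kappa^{-n}e^{r_I}\log^2R\rceil$ factors. With $\rho=1-1/R$, a factor $l$ created for $(j,I)$ is assigned

$$r_l=r_I,\qquad x_l=\sqrt{r_l}\,\Gamma_l,\qquad o_l=\rho^je^{-3r_l}U_l/32 .$$

The $\Gamma_l$ are $\mathcal N(0,\mathbf I_n)$, the $U_l$ have density $2\sin^2(\pi u)$ on $[0,1]$, and all are independent. Given these variables, draw independent Bernoulli variables $B_{il}$ with odds $o_l$ and independent $\mathbf Z_i\sim\mathcal N(0,\mathbf I_n)$. Set

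$$\mathbf e_i=R^{-1}\sum_lB_{il}x_l+a\mathbf Z_i. \tag{2}$$

Given $(U,B)$, this is Gaussian noise of the required form, with $\Sigma_{ik}=a^2I(i=k)+R^{-2}\sum_lB_{il}B_{kl}r_l$. Given $(\Gamma,U)$ instead, the genes are i.i.d. Write $f_0^\pm$, $f_1^\pm$ and $g^\pm=p_0f_0^\pm+p_1f_1^\pm$ for their conditional null, alternative and mixture densities in the two models.

For a signed measure on $\mathbb R^n$, let $\|\mu\|_*=\int e^{3|x|_1}d|\mu|(x)$. The next lemma moves such a measure onto prescribed points without visibly changing its low frequencies. Its proof uses an iteration from irregular sampling theory (Feichtinger and Gröchenig 1992).

**Lemma 1** *For large $R$ and any points $x_I\in I$, $I\in\mathcal I$, there is a linear map $S$ taking signed measures of finite norm to signed measures on these points such that*

$$\|S\mu\|_*\le4\|\mu\|_*,\qquad \sup_{t\in[-1,1]^n}|\widetilde{S\mu}(t)-\widetilde\mu(t)|\le Ce^{-R^2}\|\mu\|_*.$$

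**Proposition 1** *Let $A$ be sufficiently large, $p_1\le1/2$ and $\lambda e^{3R\varepsilon}\le2R^{1/4}$. Then $\Sigma$ satisfies (1) with probability tending to one. The two models can be coupled so that $m\|g^+-g^-\|_1\to0$ in probability and their data coincide with probability tending to one.*

A procedure must therefore use the same rejection set against both signs, whereas $T^*$ knows which sign is correct.

**Theorem 1** *There is $c>0$ with the following property. If $p_1\le1/2$ and $mp_1\to\infty$, then every sequence of procedures $\mathcal R_m$, possibly randomized and depending on $p_1$, satisfies*

$$\liminf_{m\to\infty}\ \sup_{\Theta_m(p_1)}Pr\{L(\mathcal R_m;T^*)\ge c\,\varepsilon_m\}\ge1/3.$$

## 4. ESTIMATING THE REALIZED NULL

From now on $p_1\le\bar p<1/2$, and $0<\eta<1$ is fixed. By (1) we may write $\mathbf e_i=\mathbf w_i+a\mathbf Z_i$, where the $\mathbf Z_i$ are i.i.d. standard normal and independent of the Gaussian array $\mathbf w$. Define the *realized null*

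$$P=m^{-1}\sum_{i=1}^m\mathcal N(\mathbf w_i,a^2\mathbf I_n).$$

Let $\mathcal P$ be the class of distributions $Q*\mathcal N(0,a^2\mathbf I_n)$ with $\int e^{\|x\|^2/(4b^2)}dQ\le K$, where $K=3\cdot2^{n/2}/\eta$. By Markov's inequality, $P\in\mathcal P$ with probability at least $1-\eta/3$. The characteristic function $F$ of any member of $\mathcal P$ is entire, is $C$-Lipschitz on $\mathbb R^n$, and satisfies

$$|F(t)|\le K\exp\{-a^2\|\mathrm{Re}\,t\|^2/2+2b^2\|\mathrm{Im}\,t\|^2\}. \tag{3}$$

Write $t=(s,u)$, where $s$ holds the first $d$ coordinates. Given $\mathbf w$, the empirical characteristic function $\phi_m(t)=m^{-1}\sum_je^{it'\mathbf y_j}$ has mean $\widetilde G(s)F(s,u)$. To separate the two factors we need to know that $F(s,\cdot)$ does not nearly vanish at any relevant complex $s$. This is a quantitative form of a condition that Gassiat *et al.* (2022) assume for deconvolution with unknown noise. Here it can be proved.

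Given $R\ge1$ and $M$, call $F$ *thin* in the direction of a real unit vector $\omega$ if there is $t_0\in\mathbb C^n$ with $\|t_0\|\le\sqrt nR$ such that

$$|F(t_0+z\omega)|\le e^{-MR^2}\quad\text{for all complex }|z|\le2nR.$$

**Lemma 2** *There is a constant $M$ such that, for every $R\ge1$ and every member of $\mathcal P$, the thin directions have uniform probability at most $\eta/3$.*

Fix this $M$. Call a member of $\mathcal P$ *regular* if it is not thin in the last coordinate direction. Whatever $\Sigma$ may be, applying one orthogonal matrix to all the $\mathbf w_i$ preserves their joint distribution. It also preserves the event $P\in\mathcal P$. Averaging over this matrix and using Lemma 2 gives

$$Pr(P\in\mathcal P\text{ and }P\text{ is regular})\ge1-2\eta/3. \tag{4}$$

For $0<x\le\bar p$, let $\mathcal D_x=\{1-x+xz:|z|\le1\}$. These discs increase with $x$ and lie in the half-plane $\mathrm{Re}\,z\ge1-2\bar p$. For real $s$ we have $\widetilde G(s)\in\mathcal D_{p_1}$.

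**Lemma 3** *There is a constant $A'\ge1$ such that the following holds whenever $R$ is large and $\log(R/p_1)\le R/8$. Let $P,P'\in\mathcal P$ be regular, with characteristic functions $F,F'$, and let $x=\min(2p_1,\bar p)$. Suppose that for every real $s$ with $|s|_\infty\le8nR$ there are $z,z'\in\mathcal D_x$ such that*

$$|zF(s,u)-z'F'(s,u)|\le e^{-A'R^2}\quad\text{for all real }u\text{ with }|u|_\infty\le8nR.$$

*Then $\|P-P'\|_1\le Cp_1\log(R/p_1)/R$.*

For the upper bound we take $R^2=(\log m)/(4A')$ and use the grid $m^{-1}\mathbb Z^n\cap[-8nR,8nR]^n$. Say that a regular $P'\in\mathcal P$ *fits at level $x$* if, for each grid value of $s$, some $z'\in\mathcal D_x$ satisfies

$$|\phi_m(s,u)-z'F'(s,u)|<m^{-1/3}\quad\text{for all grid values of }u.$$

Fitting the unknown effects frequency by frequency follows Kotekal and Gao (2024).

Let $\widehat P$ be a distribution that fits at the smallest possible level among $\bar p2^{-j}$, $j=0,\dots,m$. If none fits, take $\mathcal N(0,a^2\mathbf I_n)$. Regularity and fit are open conditions in the weak topology of $\mathcal P$, so a measurable choice can be made from a countable dense subset.

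**Proposition 2** *If $\log(R/p_1)\le R/8$, then with probability at least $1-2\eta/3-o(1)$, uniformly over $p_1$ and $\Theta_m(p_1)$, we have $P\in\mathcal P$ and $\|\widehat P-P\|_1\le Cp_1\varepsilon_m$.*

To see this, condition on $\mathbf w$. Hoeffding's inequality gives $|\phi_m-\widetilde GF|<m^{-1/3}$ on the whole grid with probability $1-o(1)$. On this event and the event in (4), $P$ itself fits at a level no greater than $\min(2p_1,\bar p)$, and hence so does $\widehat P$. Rounding to the grid verifies the hypothesis of Lemma 3, since $2m^{-1/3}+C/m\le m^{-1/4}=e^{-A'R^2}$.

## 5. ATTAINING THE BOUND

We now estimate the alternative by a histogram and compare it with $\widehat P$. Let $\ell=m^{-1/(4n)}$. Partition $\mathbb R^n$ into the lattice cubes of side $\ell$ that meet $[-\log m,\log m]^n$ and one remaining cell. Let $\widehat g$ be the empirical distribution of the $\mathbf y_i$.

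Order the cells $I$ by decreasing $\widehat g(I)/\widehat P(I)$, breaking ties in a fixed way. Define $\widehat T_m(\mathbf y)$ as the total $\widehat P$-mass of the cells up to and including the one containing $\mathbf y$. Reject the hypotheses in

$$\widehat{\mathcal R}_m=\{i:\widehat T_m(\mathbf y_i)\le\alpha\}.$$

**Lemma 4** *Fix a statistic $T$ and let $\widehat P$ be any estimator with values in $\mathcal P$. Outside an event whose probability tends to zero uniformly in $G$, $\Sigma$ and $T$, the condition $P\in\mathcal P$ implies*

$$L(\widehat{\mathcal R}_m;T)\le C(\|\widehat P-P\|_1+\ell)/p_1 .$$

**Theorem 2** *Fix $\bar p<1/2$ and $0<\eta<1$, and use the estimator of Section 4, which does not depend on $p_1$. For all large $m$, all $0<p_1\le\bar p$, all $(G,\Sigma)\in\Theta_m(p_1)$ and every statistic $T$, which may depend on $(G,\Sigma)$,*

$$Pr\{L(\widehat{\mathcal R}_m;T)\le C\varepsilon_m\}\ge1-\eta.$$

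If $\log(R/p_1)\le R/8$, the theorem follows from Proposition 2 and Lemma 4. Otherwise $\varepsilon_m\ge c$, and it follows from $L\le1$.

**Corollary 1** *Let $p_1\le\bar p<1/2$ and $mp_1\to\infty$. There are procedures with $L(\mathcal R_m;T^*)\to0$ in probability, uniformly over $\Theta_m(p_1)$, if and only if $\log(1/p_1)=o(\sqrt{\log m})$.*

Necessity follows from Theorem 1. For sufficiency, let $\eta$ decrease to zero slowly in Theorem 2.

## 6. DISCUSSION

Unknown correlation changes the amount of signal needed to learn an alternative. If $\Sigma=a^2\mathbf I_m$ is known, Lemma 4 applies with $\widehat P=P$, and the loss vanishes for $p_1=m^{-\gamma}$ whenever $\gamma<1/(4n)$. Under (1), uniform consistency fails for every $0<\gamma<1$.

The rate also exceeds that of the location problem. For $p_1=m^{-o(1)}$ with $p_1\le\bar p$, Kotekal and Gao (2024) estimate a Gaussian null with error of order $p_1/\sqrt{\log m}$. When $\varepsilon_m\to0$, Proposition 2 has the additional factor $\log\log m+\log(1/p_1)$. By Lemma 4 and Theorem 1, this factor cannot be removed.

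Our upper bound takes the effects to be independent of the covariance, including the variances. Signorovitch allows any joint distribution of a gene's effect and variance, and we have not proved an upper bound in that generality. Theorem 1 applies to any model containing ours. A majority of true nulls is the usual identifying condition, already needed for an unknown null location (Kotekal and Gao 2024). Finally, $\widehat P$ requires $a$, $b$ and $\bar p$. It is designed to establish the rate, and we make no claim about its computation or its accuracy at moderate $m$.

**Remark A: Weak Dependence**

The covariances used in Theorem 1 are close to diagonal on average. By (5) below, $m^{-1}\mathrm{tr}(\Sigma-a^2\mathbf I_m)$ has prior mean at most $(\log m)^{-1/2+o(1)}$. The average absolute correlation between distinct genes is at most a constant multiple of this trace, and so tends to zero.

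**Remark B: Undetectable Effects**

The proof of Proposition 1 also applies with $\delta_0$ in place of $G^-$, on deleting the negative part of the measure $\mu$ used there. If $p_1\le\exp(-3A\sqrt{\log m})$, we may take $\varepsilon=1$. No test can then consistently distinguish $G^+$ from the global null uniformly over (1). This holds even though $m^{1-o(1)}$ genes may have effects of size at least one, all in the same direction.

## APPENDIX: PROOFS

### Proof of Lemma 1

Let $\psi$ be the real function on $\mathbb R$ with

$$\widetilde\psi(t)=1-\exp\{-2R^2\,\mathrm{sech}(t/4)\}.$$

On $[-1,1]$ we have $|1-\widetilde\psi|\le e^{-R^2}$. In the strip $|\mathrm{Im}\,t|\le4$, the function $\mathrm{sech}(t/4)$ has positive real part and modulus at most $4e^{-|\mathrm{Re}\,t|/4}$. Hence $|\widetilde\psi(t)|\le\min(2,8R^2e^{-|\mathrm{Re}\,t|/4})$ there. Shifting the contour in the inversion formula gives

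$$|\psi(x)|+|\psi'(x)|\le C(\log R)^2e^{-4|x|}.$$

Put $\Psi(x)=\prod_j\psi(x_j)$. For $x,x'$ in the same cube,

$$\|\Psi(\cdot-x)-\Psi(\cdot-x')\|_*\le C\kappa(\log R)^{2n}e^{3|x|_1}.$$

For cubes outside $\mathcal I$, let $x_I$ be the center. Let $\Pi\mu=\sum_I\mu(I)\delta_{x_I}$, summed over all cubes. For large $R$,

$$\|\Pi\mu\|_*\le2\|\mu\|_*,\qquad\|\Psi*(\mu-\Pi\mu)\|_*\le\|\mu\|_*/2.$$

Set $\mu_0=\mu$ and $\mu_{k+1}=\Psi*(\mu_k-\Pi\mu_k)$. Then $\nu=\sum_k\Pi\mu_k$ has norm at most $4\|\mu\|_*$. By telescoping,

$$\widetilde\mu-\widetilde\nu=(1-\widetilde\Psi)\sum_k(\widetilde\mu_k-\widetilde{\Pi\mu_k}),$$

which is $O(e^{-R^2}\|\mu\|_*)$ on $[-1,1]^n$. Let $S\mu$ be the restriction of $\nu$ to the cubes in $\mathcal I$. The discarded part has total variation at most $4e^{-3R^2}\|\mu\|_*$. ∎

### Proof of Proposition 1

Since $\sum_j\rho^j\le R$ and $\sum_Ie^{-r_I}\le C\kappa^{-n}$, we always have

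$$\sum_lo_le^{r_l}\le R(\log R)^C. \tag{5}$$

By the exponential Markov inequality, the probability that some $\Sigma_{ii}$ exceeds $b^2$ is at most $m\exp\{-(b^2-a^2)R^2+R(\log R)^C\}$. This tends to zero for large $A$.

A factor created for $(j,I)$ has $x_l\in I$ with probability at least $\kappa^n(2\pi r_I)^{-n/2}e^{-r_I/2}\ge c\kappa^ne^{-r_I}$. There are at most $R^C$ pairs $(j,I)$. With probability at least $1-R^Ce^{-c\log^2R}$, every pair therefore has such a factor. Condition on a value of $\Gamma$ in this event. Select the first such factor for each pair, and call its position and odds $x_{jI}$ and $o_{jI}$. Let $S_j$ be the map of Lemma 1 for the points of layer $j$.

We perturb only the selected odds. Put

$$\mu=\lambda(\delta_{R\varepsilon\boldsymbol\theta}-\delta_{-R\varepsilon\boldsymbol\theta}),\qquad q_j=(1-\rho^2)\rho^{2j},$$

so that $\|\mu\|_*\le4R^{1/4}$. Starting from $\zeta_{-1}=0$, define

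$$\xi_j=\sum_I\xi_{jI}\delta_{x_{jI}}=S_j(q_j\mu-\zeta_{j-1}),$$

$$\zeta_j=\sum_I\sum_{k\ge2}\frac{(-1)^{k-1}}k\{(o_{jI}+\xi_{jI})^k-o_{jI}^k\}\,\delta_{kx_{jI}}.$$

Each layer thus supplies a share of $\mu$ and corrects the nonlinear error of the preceding layer.

We have $o_{jI}e^{3|x_{jI}|_1}\le1/32$. If $\|\xi_j\|_*\le1/32$, the mean value theorem gives

$$\|\zeta_j\|_*\le\|\xi_j\|_*\sum_{k\ge2}16^{1-k}=\|\xi_j\|_*/15.$$

For large $R$ we have $4(q_j+8q_{j-1}/15)\le8q_j$, so induction yields

$$\|\xi_j\|_*\le8q_j\|\mu\|_*\le C\rho^{2j}R^{-3/4}\le1/32. \tag{6}$$

Let $U'$ be obtained from $U$ by replacing each $o_{jI}$ with $o_{jI}+\xi_{jI}$. The corresponding shifts of $U$ are $\Delta_{jI}=32\rho^{-j}e^{3r_I}\xi_{jI}$. By (6), $\sum_I|\Delta_{jI}|\le C\rho^jR^{-3/4}$. The shifts in layer $j$ depend only on $\Gamma$ and on earlier layers of $U$, so the map $U\mapsto U'$ is injective and preserves volume.

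The square root of the density $2\sin^2(\pi u)$ has a derivative of squared $L^2$ norm $\pi^2$. Its Hellinger affinity with its translate by $\Delta$ is therefore at least $1-5\Delta^2$. Integrating over the layers from last to first, the affinity between the distributions of $U$ and $U'$ is at least

$$\prod_j(1-C\rho^{2j}R^{-3/2})\ge1-CR^{-1/2}.$$

We may consequently couple the models so that model $+$ uses $(\Gamma,U)$ and, with probability tending to one, model $-$ uses $(\Gamma,U')$.

On that event, (2) and the power series of the logarithm give

$$\frac{\widetilde{f_0^-}(Rt)}{\widetilde{f_0^+}(Rt)}=\prod_{j,I}\frac{1+(o_{jI}+\xi_{jI})e^{it'x_{jI}}}{1+o_{jI}e^{it'x_{jI}}}\cdot\frac{1+o_{jI}}{1+o_{jI}+\xi_{jI}}=\exp\{\widetilde\nu(t)-\widetilde\nu(0)\},$$

where $\nu=\sum_j(\xi_j+\zeta_j)$. By Lemma 1 and (6), on $[-1,1]^n$,

$$\widetilde\nu=\sum_{j\le J}q_j\widetilde\mu+\widetilde\zeta_J+O(Re^{-R^2})=\widetilde\mu+O(Re^{-R^2}).$$

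Regarding $G^\pm$ as distributions on $\mathbb R^n$, we have $e^{\widetilde\mu(t)}=\widetilde{G^+}(Rt)/\widetilde{G^-}(Rt)$ and $\widetilde\mu(0)=0$. Thus $\widetilde{g^-}=\widetilde{g^+}\{1+O(Re^{-R^2})\}$ on $[-R,R]^n$.

Both transforms are bounded by $e^{-a^2\|t\|^2/2}$ on $\mathbb R^n$. Fourier inversion gives $\sup|g^+-g^-|\le m^{-n-2}$ when $A$ is large. Hence

$$\|g^+-g^-\|_1=2\int(g^+-g^-)_+\le Cm^{-2}+2m^{-2}\int\|y\|^2g^+(y)\,dy.$$

The last integral has bounded expectation by (5). Therefore $m\|g^+-g^-\|_1\to0$ in probability. Maximal coupling of the $m$ conditionally independent observations completes the proof. ∎

### Proof of Theorem 1

Take $\varepsilon=c_0\varepsilon_m$ with $c_0\le1/(24A)$. Then $3R\varepsilon\le\frac14\log(R/p_1)$. Since $p_1\le\lambda\le2p_1$, Proposition 1 applies. Also $(mp_1)^{-1/2}=o(\varepsilon)$, as is seen by treating $p_1\ge m^{-1/2}$ and $p_1<m^{-1/2}$ separately.

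Let $\varphi$ be the $\mathcal N(0,a^2\mathbf I_n)$ density. By (5), $E\|\mathbf e_i-a\mathbf Z_i\|^2\to0$. Thus $f_0^\pm\to\varphi$ and $\partial_1f_0^\pm\to\partial_1\varphi$ in $L^1$, in probability. Given $N\ge1$, the variable $N$ has mean $\lambda/p_1\in[1,2]$ and bounded second moment. Taylor's formula gives, in $L^1$,

$$f_1^\pm-f_0^\pm=\mp(\lambda/p_1)\,\varepsilon\,\partial_1\varphi+O(\varepsilon^2)+o_P(\varepsilon). \tag{7}$$

First consider $T^*$. Choose its rejection cone to have $f_0^\pm$-probability $\alpha-m^{-1/3}$. With probability tending to one, this cone has $FP\le\alpha$. In model $+$ it converges in Gaussian measure to the cone $\mathcal A=\{\boldsymbol\theta'y>k\|y\|\}$ of $\varphi$-probability $\alpha$, where $-1<k<1$. Now

$$c_1=-\int_{\mathcal A}\partial_1\varphi=a^{-2}\int_{\mathcal A}(\boldsymbol\theta'y)\varphi(y)\,dy>0.$$

Model $-$ is symmetric. It follows from (7) that in both models

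$$\pi_m(T^*;\alpha)\ge\alpha+c_1\varepsilon-C\varepsilon^2-o_P(\varepsilon). \tag{8}$$

Now run any procedure on the coupled data, with common randomization. With probability tending to one it returns the same set $\mathcal R$ in both models. Given $(\Gamma,U)$ and the data in either model, the indicators of false nulls are independent, with means $p_1f_1^\pm(\mathbf y_i)/g^\pm(\mathbf y_i)$. Chebyshev's inequality gives

$$TP^\pm=m^{-1}\sum_{i\in\mathcal R}\frac{f_1^\pm(\mathbf y_i)}{g^\pm(\mathbf y_i)}+O_P\{(mp_1)^{-1/2}\},$$

and the same formula holds for $FP^\pm$ with $f_0^\pm$. We may replace $g^-$ by $g^+$ in the denominators. Under $g^+$, the conditional mean absolute error from doing so is at most $\|g^+-g^-\|_1/p_1=o_P(\varepsilon)$. Therefore

$$TP^+-FP^++TP^--FP^-\le m^{-1}\sum_{i=1}^m\frac{|f_1^+-f_0^++f_1^--f_0^-|}{g^+}(\mathbf y_i)+o_P(\varepsilon).$$

The first-order terms in (7) cancel, so the average on the right has conditional mean at most $C\varepsilon^2+o_P(\varepsilon)$. By Markov's inequality, the left side is at most $C\varepsilon^2+o(\varepsilon)$ with probability at least $0.9-o(1)$.

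In each model $2L\ge\pi_m(T^*;\alpha)-\alpha-(TP-FP)$. Adding these inequalities and using (8), we obtain, for small $c_0$,

$$2(L^++L^-)\ge2c_1\varepsilon-C\varepsilon^2-o(\varepsilon)\ge c_1\varepsilon$$

with probability at least $0.9-o(1)$. One of the models therefore has $L\ge c_1\varepsilon/4$ with probability at least $0.45-o(1)$. This probability is an average over a prior that puts mass $1-o(1)$ on $\Theta_m(p_1)$. ∎

### Proof of Lemma 2

We use the fact that the directions of a family of lines determine a leading coefficient, as in Dvir (2009). The determinant estimate is of the kind used to compare capacities (Levenberg and Taylor 1984).

Let $k=n-1$, $\Lambda\ge4$, $M=\Lambda\log\Lambda$ and $D=\lceil\Lambda R^2\rceil$. Constants in this proof do not depend on $\Lambda$. Suppose that the closed set of thin directions has probability greater than $\eta/3$.

After permuting coordinates, those with $|\omega_n|=|\omega|_\infty$ have probability at least $\eta/(3n)$. Their slopes $w=(\omega_1,\dots,\omega_k)/\omega_n$ form a compact set $W\subset[-1,1]^k$ of volume at least $c$. Put $f(t)=F(Rt)$. Parametrizing each thin line by its last coordinate gives $x(w)\in\mathbb C^k$, with $|x(w)|_\infty\le2\sqrt n$, such that

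$$|f(x(w)+\zeta w,\zeta)|\le e^{-MR^2}\le\Lambda^{-D/2}\qquad(|\zeta|=1).$$

Consider the $N=(2D)^k$ monomials $z^\gamma$ of degree less than $2D$ in each variable. The inequality of Brudnyi and Ganzburg (1973) states that a real polynomial $Q$ of total degree $j$ satisfies

$$\sup_{[-1,1]^k}|Q|\le\{4k2^k/\mathrm{vol}(W)\}^j\sup_W|Q|.$$

By Bernstein's growth inequality and Cauchy's estimate, the coefficients of a combination of our monomials are at most $(1+\sqrt2)^{2kD}$ times its supremum on the cube. A real combination with one coefficient equal to 1 thus has supremum at least $e^{-CD}$ on $W$. Choosing points successively, and expanding each determinant along its last row, gives $w_1,\dots,w_N\in W$ with

$$|\det(w_i^\gamma)|\ge e^{-CDN}.$$

Let $z_i(\zeta)=x(w_i)+\zeta w_i$ and $V(\zeta)=\det\{z_i(\zeta)^\gamma\}$. The polynomial $V$ has leading coefficient $\det(w_i^\gamma)$. By Jensen's formula, the mean of $\log|V|$ on the unit circle is at least $-CDN$. The mean of $\log|f(0,\zeta)|$ is at least $\log|f(0)|=0$.

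For $|\zeta|=1$, let $Q_\zeta$ consist of the Taylor terms of $f(\cdot,\zeta)$ of degree less than $D$ in each variable. We have $|z_i(\zeta)|_\infty\le3n$. By (3), $|f(\cdot,\zeta)|\le e^{CD}$ on the polydisc of radius $3n\sqrt\Lambda$. Cauchy's estimate for the remainder gives

$$|Q_\zeta(z_i(\zeta))|\le e^{CD}\Lambda^{-D/2}.$$

In the determinant $V$, replace the monomial $z^\gamma$ by $Q_\zeta(z)z^\gamma$ for each of the $D^k$ indices with all $\gamma_j<D$. When monomials are ordered by total degree this change is triangular, and it multiplies the determinant by $f(0,\zeta)^{D^k}$. Expanding the new determinant over permutations gives

$$|f(0,\zeta)|^{D^k}|V(\zeta)|\le N!\,e^{CDN}\Lambda^{-D^{k+1}/2}.$$

Take logarithms and average over $\zeta$. Since $\log N!\le CDN$ and $D^{k+1}=2^{-k}DN$, we obtain $\log\Lambda\le C$. This is false for a sufficiently large constant $\Lambda$. ∎

### Proof of Lemma 3

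Write $\mathbb D(r)$ for the closed polydisc of radius $r$ about zero. Suppose a function of $k$ variables is holomorphic on $\mathbb D(r)$, bounded there by $B$, and bounded by $B_0\le B$ at its real points. For $0<\tau\le1/2$, it is bounded on $\mathbb D(\tau r)$ by

$$B_0^{\gamma}B^{1-\gamma},\qquad\gamma=(1-3\tau/2)^k. \tag{9}$$

This is the two-constants theorem applied in each variable. Indeed, in a unit half-disc the harmonic measure of the diameter at $z$ is at least $1-(4/\pi)\arctan|z|$.

Call a quantity *negligible* if it is bounded by $\exp\{(C-cA')R^2\}$, with $c,C$ independent of $A'$. We take $A'$ large enough for the finitely many comparisons below. In particular, each negligible quantity will be at most $e^{-R^2}$. By (3), $F$, $F'$ and their first derivatives are at most $e^{CR^2}$ on $\mathbb D(8nR)$.

*An approximate quotient.* For real $s$, put $\varrho(s)=z/z'$. These numbers lie in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$, and their principal logarithms are $O(p_1)$. By hypothesis, $F'-\varrho F$ is negligible at the real points of $\mathbb D(8nR)$. As in Gassiat *et al.* (2022), eliminate $\varrho$ by forming

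$$\Delta(s,u,v)=F'(s,u)F(s,v)-F(s,u)F'(s,v).$$

This is negligible at those real points, and hence on $\mathbb D(4nR)$ by (9).

Let $\langle\cdot\rangle$ denote the average over $v=(0,\dots,0,4nR\zeta)$ with $|\zeta|=1$. Regularity and the Cauchy–Schwarz inequality for power series show that $\langle|F(s,v)|^2\rangle$ and $\langle|F'(s,v)|^2\rangle$ are at least $\frac34e^{-2MR^2}$ for $s\in\mathbb D(R)$. Define there the smooth function

$$H(s)=\langle F'\overline F\rangle/\langle|F|^2\rangle.$$

For $u\in\mathbb D(4nR)$, the difference

$$F'(s,u)-H(s)F(s,u)=\langle\Delta(s,u,v)\overline{F(s,v)}\rangle/\langle|F|^2\rangle \tag{10}$$

is negligible. It follows that $e^{-CR^2}\le|H|\le e^{CR^2}$ and that $H(0)-1$ is negligible. The derivatives

$$\bar\partial_jH=\langle(F'-HF)\overline{\partial_jF}\rangle/\langle|F|^2\rangle$$

are negligible as well. For real $s$, applying (9) in $u$ to $F'-\varrho F$ shows that $H(s)-\varrho(s)$ is negligible.

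*A holomorphic logarithm.* Let $h$ be the continuous logarithm of $H$ on $\mathbb D(R)$ that agrees with the principal logarithm at real points. Since $p_1\ge e^{-R/8}$, we have $|h|\le Cp_1$ at those points. Also $|\mathrm{Re}\,h|\le CR^2$, and $h(0)$ and all $\bar\partial_jh$ are negligible.

Let $\mathcal C_j$ be the Cauchy integral over $|s_j|=R$, and put $h_0=\mathcal C_1\cdots\mathcal C_dh$. This function is holomorphic inside $\mathbb D(R)$. The Cauchy–Pompeiu formula gives $|h-\mathcal C_jh|\le2R\sup|\bar\partial_jh|$. Evaluated at $|s_j|\le R/2$, the operator $\mathcal C_j$ has supremum norm at most 2. Hence

$$h-h_0=\sum_j\mathcal C_1\cdots\mathcal C_{j-1}(h-\mathcal C_jh)$$

is negligible on $\mathbb D(R/2)$. The Borel–Carathéodory inequality, applied on complex lines through zero, now gives $|h_0|\le CR^2$ on $\mathbb D(R/4)$.

*The rate.* Put $\tau=1/\log(R/p_1)$ and $r=\tau R/8\ge1$. Apply (9) to $h_0$ on the polydisc of radius $R/8$ about any real $s_0$ with $|s_0|_\infty\le R/8$. On $s_0+\mathbb D(r)$ we obtain

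$$|h_0|\le Cp_1(R^2/p_1)^{3d\tau/2}\le Cp_1.$$

On $\mathbb D(r)$, Schwarz's lemma gives $|h_0(s)-h_0(0)|\le Cp_1\|s\|/r$. The same bound holds at the remaining points of these polydiscs, because there $\|s\|\ge r$. By (10),

$$|F'(t)-F(t)|\le Cp_1\|t\|\,|F(t)|/r+Ce^{-R^2}$$

whenever $|\mathrm{Re}\,t|_\infty\le R/8$ and $\|\mathrm{Im}\,t\|\le1$.

For larger real parts use (3), noting that $p_1/r\ge e^{-R/8}$. We obtain

$$\int_{\mathbb R^n}|F'-F|(t+i\omega)\,dt\le Cp_1/r\qquad\text{for all real }\omega\text{ with }\|\omega\|\le1.$$

Shift the inversion contour with $\omega=-y/\|y\|$. The two densities then differ at $y$ by at most $Ce^{-\|y\|}p_1/r$, and integration proves the lemma. ∎

### Proof of Lemma 4

Condition on $\mathbf w$, with $P\in\mathcal P$, so that the genes are independent. Let $P_1$ be $P$ convolved with the distribution of $\mathbf X\boldsymbol\beta$ under $G_1$. Let $N_0(E)$ and $N_1(E)$ count the true and false nulls in a set $E$. Their means are $mp_0P(E)$ and $mp_1P_1(E)$.

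There are at most $m^{1/3}$ cells for large $m$. By Cauchy–Schwarz, the absolute errors of $N_0/m$ and of $N_1/m$, summed over cells, each have expectation at most $m^{-1/3}$. By symmetrization, their maximal errors over the nested sets $\{T\le t\}$ have expectation $O(m^{-1/2})$. With probability tending to one, all these errors are at most $m^{-1/4}$. For every union of cells $E$, and every $E=\{T\le t\}$, we then have

$$FP=P(E)+O(m^{-1/4}),\qquad TP=P_1(E)+O(m^{-1/4}/p_1). \tag{11}$$

Put $\delta=\|\widehat P-P\|_1+\ell$. We may suppose that $\delta$ is small, since $L\le1$. Every cell has $\widehat P$-mass $O(m^{-1/4})$. The region $\widehat E=\{\widehat T_m\le\alpha\}$ therefore has probability $\alpha+O(\delta)$ under both $\widehat P$ and $P$. With (11), this bounds $FP-\alpha$.

Consider a set $\{T\le t\}$ with $FP\le\alpha$. Enlarge it if necessary so that its $P$-probability is $\alpha+O(\delta)$. Let $\phi$ equal the Lebesgue average of its indicator on each cube, and 1 on the remaining cell. The densities of $P$ and $P_1$ have gradients bounded in $L^1$, so

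$$P\phi=\alpha+O(\delta),\qquad P_1\phi\ge P_1(T\le t)-C\delta.$$

For a suitable $C$, the test $(1-C\delta)\phi$ has $\widehat P$-size at most $\widehat P(\widehat E)$. The Neyman–Pearson lemma on the cells gives $\widehat g(\widehat E)\ge\widehat g\phi-C\delta$. Replace $\widehat g$ by $p_0P+p_1P_1$, at a cost of $O(m^{-1/4})$. The null terms cancel up to $O(\delta)$, leaving

$$P_1(\widehat E)\ge P_1(T\le t)-C\delta/p_1.$$

Together with (11), this proves the lemma. ∎

## REFERENCES

[1] Brudnyi, Yu.A., and Ganzburg, M.I. (1973), "On an Extremal Problem for Polynomials in $n$ Variables," *Mathematics of the USSR-Izvestiya*, 7, 345-356.

[2] Cai, T.T., and Jin, J. (2010), "Optimal Rates of Convergence for Estimating the Null Density and Proportion of Nonnull Effects in Large-Scale Multiple Testing," *The Annals of Statistics*, 38, 100-145.

[3] Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021), "Estimating Minimum Effect With Outlier Selection," *The Annals of Statistics*, 49, 272-294.

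[4] Dvir, Z. (2009), "On the Size of Kakeya Sets in Finite Fields," *Journal of the American Mathematical Society*, 22, 1093-1097.

[5] Efron, B. (2007), "Correlation and Large-Scale Simultaneous Significance Testing," *Journal of the American Statistical Association*, 102, 93-103.

[6] Efron, B., Tibshirani, R., Storey, J.D., and Tusher, V. (2001), "Empirical Bayes Analysis of a Microarray Experiment," *Journal of the American Statistical Association*, 96, 1151-1160.

[7] Fan, J., Han, X., and Gu, W. (2012), "Estimating False Discovery Proportion Under Arbitrary Covariance Dependence," *Journal of the American Statistical Association*, 107, 1019-1035.

[8] Feichtinger, H.G., and Gröchenig, K. (1992), "Iterative Reconstruction of Multivariate Band-Limited Functions From Irregular Sampling Values," *SIAM Journal on Mathematical Analysis*, 23, 244-261.

[9] Gassiat, É., Le Corff, S., and Lehéricy, L. (2022), "Deconvolution With Unknown Noise Distribution Is Possible for Multivariate Signals," *The Annals of Statistics*, 50, 303-323.

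[10] Han, Q., and Zhang, C.-H. (2026), "Empirical Bayes for Correlated Gaussian Sequence Model," arXiv:2607.03596.

[11] Kotekal, S., and Gao, C. (2024), "Optimal Estimation of the Null Distribution in Large-Scale Inference," arXiv:2401.06350.

[12] Levenberg, N., and Taylor, B.A. (1984), "Comparison of Capacities in $\mathbb C^n$," *Lecture Notes in Mathematics*, 1094, 162-172.

[13] Signorovitch, J.E. (2006), "Multiple Testing With an Empirical Alternative Hypothesis," *Harvard University Biostatistics Working Paper Series*, Paper 60.

[14] Sun, L., and Stephens, M. (2018), "Solving the Empirical Bayes Normal Means Problem With Correlated Noise," arXiv:1812.07488.

[15] Wang, J., Zhao, Q., Hastie, T., and Owen, A.B. (2017), "Confounder Adjustment in Multiple Hypothesis Testing," *The Annals of Statistics*, 45, 1863-1894.

[16] Zheng, F., Li, P., Jiang, Y., and Yu, T. (2026), "Revisiting Dependence in Multiple Testing: Empirical Distribution Approaches for FDP Control," arXiv:2609.06509.
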